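\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{excont}{Example \ref{ex:delay} (Continued)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\hinv}{h_{\rm inv}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\lin}{span}

\title[Invariance Feedback Entropy and Escape Rates]{Invariance Feedback Entropy and Escape Rates\\ of Uncertain Linear Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the minimal data rate needed to keep a linear system with bounded disturbances in a convex set, up to an additive error that depends only on the dimension $p$ of the disturbance set and on an invariance margin $\theta$. The disturbance set and the constraint set are compact and convex, and a translate of the first lies in the interior of the second. Every strongly controlled invariant set has a positive margin, and $\theta=1$ under full actuation. We prove that the invariance feedback entropy lies between $\rho$ and $\rho+p\log_2(4e/\theta)$, where $\rho$ is the open-loop escape rate under uniformly distributed disturbances. An error proportional to $p$ is necessary. If the state space is reachable from the disturbance, the upper bound is achieved, after the initial step, by a time-invariant coder-controller with a fixed alphabet, which is memoryless under full actuation. Under the same reachability condition, a Riccati equation gives the entropy within $p\log_2(33\alpha/\theta)$ bits, where $\alpha$ measures the distance of the data from ellipsoids and is at most the state dimension. Finally, for one fixed linear system it is undecidable whether the entropy of a given rational polytope is at most one bit.
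\end{abstract}

\maketitle

\section{Introduction}

We consider a feedback loop in which the sensor communicates with the controller over a noiseless digital channel. The plant is linear and subject to bounded disturbances, and its state must remain in a given set $Q$ at all times. We ask how many bits per time step this requires.

If the state only has to stay bounded, the answer is the sum of the logarithms of the moduli of the unstable eigenvalues \cite{TM,NFZE}. For a prescribed set $Q$ and no disturbance, the minimal rate is described by the topological feedback entropy \cite{NEMM} and the invariance entropy \cite{CK}. Tomar, Rungger and Zamani \cite{TRZ} introduced the invariance feedback entropy $\hinv(Q)$ and proved that it is the minimal rate for uncertain systems. For linear systems they obtained a lower bound from the Brunn--Minkowski inequality. In the scalar case they matched it within one bit by a static coder-controller, and they left the construction of matching coder-controllers in greater generality open. Later work provides numerical upper bounds from finite abstractions \cite{TKZ} and a lower bound by a second entropy that counts input sequences \cite{ZHZ}. To our knowledge, no bounds with a guaranteed gap were known for general multidimensional linear systems.

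The situation is better for stochastic disturbances and quadratic costs. There, the minimal expected codeword length is known within about $1.254$ bits for single-input single-output plants \cite{SDOE}, and within a gap linear in the dimension for multivariable plants \cite{Tanaka}, see also \cite{KH}. These results use variable-length codes and control an average cost. Recent work with deterministic guarantees concerns $H_\infty$ performance without process noise \cite{MKH} and the output entropy of causal quantizers with bounded error \cite{CH}.

In this paper we prove a constant-gap theorem for hard constraints and worst-case disturbances. Sections~\ref{s:notation} and \ref{s:motivation} fix the notation and the standing convexity assumptions. In Section~\ref{s:escape} we show that
\begin{equation}\label{e:intro}
\rho(Q)\le \hinv(Q)\le \rho(Q)+p\log_2(4e/\theta)
\end{equation}
whenever $Q$ has an invariance margin $\theta>0$. Here $p$ is the dimension of the disturbance set and $\rho(Q)$ is the exponential rate at which the best open-loop control fails under uniformly distributed disturbances. For full actuation and a centrally symmetric disturbance set, the gap is at most $2.45$ bits per disturbance channel, regardless of the order of the plant, its eigenvalues and the shape of $Q$. This constant cannot be reduced below $1$.

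In Sections~\ref{s:static} and \ref{s:formula} we assume in addition that the state space is reachable from the disturbance. We show that, after the initial step, a time-invariant coder-controller with a fixed alphabet achieves the upper bound in \eqref{e:intro}. Under full actuation it is static, which extends the scalar result of \cite{TRZ} to arbitrary dimension with a loss of at most $3.45\,p$ bits. We then estimate $\rho(Q)$ by a Riccati equation. Up to an error of $p\log_2(33\alpha/\theta)$, where $\alpha$ is an ellipsoidal approximation factor, the entropy is the classical eigenvalue sum plus a frequency integral that accounts for the disturbance. In Section~\ref{s:undec} we show that the exact value is much less accessible: within the class covered by \eqref{e:intro}, the inequality $\hinv(Q)\le1$ is undecidable.

Escape rates have been used to bound invariance entropy from below \cite{Kawan}, and related quasi-stationary measures appear in \cite{Colonius}. Our lower bound is an argument of this type. The main contribution is the upper bound, in which a volume of whole trajectories has to be converted into a code without delay. The coder performs a nonlinear form of noise shaping, cf.\ \cite{DD}: it rounds the disturbance so that the rounding errors form a disturbance sequence that is harmless in open loop. The step sizes are found by repeatedly discarding the short chords of a convex body and projecting. This device is in the spirit of Rogers' inscribed cylinders \cite{Rogers} and of Banaszczyk's transform \cite{Ban}. The one-dimensional inequality in Lemma~\ref{l:volume} is known from auction theory \cite{DRY}.

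\section{Notation}\label{s:notation}

We write $[a;b]:=[a,b]\cap\Z$ and $[a;b[\;:=[a;b]\setminus\{b\}$. Logarithms have base $2$, and $e$ is Euler's number. The cardinality of a set $C$ is $\#C$. Sums and differences of sets are taken elementwise. The Euclidean norm is $|\cdot|$, the closed unit ball of $\R^k$ is $\Ball_k$, and $|x|_M^2:=x^*Mx$ for a positive semidefinite matrix $M$. The $k$-dimensional Lebesgue measure is $\mu_k$, and we omit the index when it is clear. The space $\R^0$ is a point of measure one. For $s\in\R_{>0}^k$ we set
\[
\Lambda_s:=s_1\Z\times\dots\times s_k\Z,\qquad \langle s\rangle:=s_1\cdots s_k .
\]
We refer to \cite{Schneider} for the Brunn--Minkowski inequality, the Blaschke selection theorem and John's ellipsoid theorem.

\section{Motivation}\label{s:motivation}

We study the system
\begin{equation}\label{e:sys}
\xi(t+1)\in A\xi(t)+B\nu(t)+W,\qquad \nu(t)\in U,
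\end{equation}
with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and an arbitrary nonempty set $U\subseteq\R^m$. \emph{Throughout the paper, $W,Q\subseteq\R^n$ are compact and convex, $0\in W$, and
\[
K:=\{y\in\R^n\mid y+W\subseteq Q\}
\]
has nonempty interior.} The condition $0\in W$ is a normalization, since a constant vector can be moved from $W$ to the set $BU$. An input $u$ keeps all successors of $x$ in $Q$ if and only if $Ax+Bu\in K$. We set $\E:=\lin W$ and $p:=\dim\E$, and we identify $\E$ with $\R^p$. The system is \emph{fully actuated} if $BU=\R^n$.

The bound in \cite[Thm.~7]{TRZ} has the form $\log|\det A|_{\E_1}|$ plus a term that depends on the volumes of projections of $W$ and $Q$ onto an $A$-invariant subspace $\E_1$. It can miss all of the required information.

\begin{example}\label{ex:delay}
Let $n=2p$ with $p\ge1$, $B=I$, $U=\R^n$ and $A(d,r):=(0,d)$ for $d,r\in\R^p$. For $0<\varepsilon<1$, let
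\[
W:=[-1,1]^p\times\{0\},\qquad Q:=[-2,2]^p\times[-\varepsilon,\varepsilon]^p .
\]
The controller must learn each disturbance with accuracy $\varepsilon$, so the required rate is unbounded as $\varepsilon\to0$. Since $A$ is nilpotent, the bound of \cite{TRZ} equals $-\infty$.\qed
\end{example}

An \emph{invariant cover} of a set $Q'$ is a finite cover $\mathcal C$ of $Q'$ by subsets, together with an input $u_C\in U$ for each $C\in\mathcal C$, such that $AC+Bu_C+W\subseteq Q'$. It defines a \emph{static} coder-controller of rate $\log\#\mathcal C$. In several dimensions, a good static coder-controller may have to operate on a proper subset of $Q$.

\begin{example}\label{ex:rotation}
Let $A$ be the rotation of $\R^2$ by a right angle, $B=I$, $U=\R^2$, $W=[-\varepsilon,\varepsilon]^2$ and $Q=([-1,1]\times[-\varepsilon,\varepsilon])+W$ with $0<\varepsilon<1$. The set $AQ$ contains a vertical segment of length $2$ and $K$ has height $2\varepsilon$. Hence every invariant cover of $Q$ has at least $1/\varepsilon$ elements. On the other hand, finitely many inputs suffice to steer $Q$ into $2W$ in one step, and the four quadrants of $2W$ form an invariant cover of $2W$.\qed
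\end{example}

\section{Entropy and Escape Rate}\label{s:escape}

\subsection{The entropy}

We recall the definitions from \cite[Sec.~5]{TRZ}. A \emph{coder-controller} $H$ consists of a finite alphabet $S$, a coder that maps $\xi(0),\dots,\xi(t)$ to a symbol $\zeta(t)\in S$, and a controller that maps $\zeta(0),\dots,\zeta(t)$ to $\nu(t)\in U$. It is \emph{$Q$-admissible} if every closed-loop trajectory that starts in $Q$ stays in $Q$. Let $\mathcal Z_\tau$ be the set of symbol sequences of length $\tau$ generated by the closed loop, and let $Z(\zeta)$ be the set of symbols that can follow $\zeta$, with $Z(\varnothing):=S$. The \emph{data rate} of $H$ is
\[
R(H):=\limsup_{\tau\to\infty}\max_{\zeta\in\mathcal Z_\tau}\frac1\tau\sum_{t=0}^{\tau-1}\log\#Z(\zeta|_{[0;t[}).
\]
The data rate theorem \cite[Thm.~6]{TRZ} states that
\begin{equation}\label{e:drt}
\hinv(Q)=\inf\{R(H)\mid H\text{ is $Q$-admissible}\}.
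\end{equation}
We use no other property of $\hinv(Q)$. When we construct a coder, we describe it along closed-loop trajectories that start in $Q$. On all other state sequences it sends an arbitrary element of the set of symbols assigned to the current time.

\subsection{The margin and the escape rate}

Controlled invariance alone does not make the entropy finite \cite[Ex.~3]{TRZ}. We use the following quantitative condition.

\begin{definition}
The set $Q$ has \emph{margin} $\theta$, where $0<\theta\le1$, if there is a map $\kappa:\R^n\to U$ such that
\begin{equation}\label{e:margin}
\big(AQ\cap(a+\theta K)\big)+B\kappa(a)\subseteq K\qquad\text{for all }a\in\R^n.
\end{equation}
\end{definition}

In words, a safe input can be chosen as soon as $Ax$ is located in a translate of $\theta K$. A fully actuated system has margin $1$, with $B\kappa(a)=-a$. A positive margin also exists if $Q$ is \emph{strongly controlled invariant}, i.e., if for each $x\in Q$ some $u\in U$ satisfies $Ax+Bu+W\subseteq\inte Q$. Indeed, the open sets $\inte K-Bu$ then cover the compact set $AQ$, and it suffices that $\theta\diam K$ is smaller than a Lebesgue number of this cover.

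For $T\ge0$, a sequence $b:[0;T]\to\R^n$ and $\omega=(\omega_0,\dots,\omega_T)\in\R^n\times\E^T$, we define
\begin{equation}\label{e:y}
y_0(\omega):=A\omega_0+b(0),\qquad y_t(\omega):=A\big(y_{t-1}(\omega)+\omega_t\big)+b(t).
\end{equation}
The map $y_t$ is affine and depends only on $\omega_0,\dots,\omega_t$. If $\omega_0$ is the initial state, $\omega_1,\omega_2,\dots$ are the disturbances and $b=B\nu$, then $y_t(\omega)=A\xi(t)+B\nu(t)$. The set
\[
P(T,b):=\{\omega\in Q\times W^T\mid y_t(\omega)\in K\text{ for all }t\in[0;T]\}
\]
is a compact convex subset of $\R^{n+pT}$.

\begin{definition}
The \emph{survival probability} and the \emph{escape rate} are
\[
\sigma(T):=\sup_b\frac{\mu(P(T,b))}{\mu_n(Q)\,\mu_p(W)^T},\qquad
\rho(Q):=\limsup_{T\to\infty}-\frac1T\log\sigma(T).
\]
\end{definition}

Thus $\sigma(T)$ is the best probability with which an open-loop forcing is safe up to time $T$, when the initial state and the disturbances are independent and uniformly distributed. It is positive, because $b$ can be chosen to keep one nominal trajectory $y_t$ in $\inte K$. Neither $B$, $U$ nor any coding scheme enters the definition.

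\subsection{The two-sided bound}

We introduce the constant
\[
c_\theta:=p\log\frac e\theta+\log\frac{\mu_p(W-\theta W)}{\mu_p(W)} .
\]
We have $W-\theta W\subseteq W-W$, and $\mu_p(W-W)\le\binom{2p}p\mu_p(W)$ by the Rogers--Shephard inequality \cite{RS}. Hence
\begin{equation}\label{e:c}
c_\theta\le p\log(4e/\theta).
\end{equation}
If $W$ is centrally symmetric, then $c_\theta=p\log(e(1+1/\theta))$ and $c_1\le2.45\,p$.

\begin{theorem}\label{t:main}
Consider the system \eqref{e:sys} under the assumptions of Section~\ref{s:motivation}. Then $\rho(Q)\le\hinv(Q)$. If $Q$ has margin $\theta$, then both quantities are finite and
\[
\rho(Q)\le\hinv(Q)\le\rho(Q)+c_\theta .
\]
\end{theorem}

The proof uses three lemmas on convex sets. For a compact convex set $C\subseteq\R^k$ and a number $s\ge0$, let
\[
C^{[s]}:=\{y\in\R^{k-1}\mid (y,r)\in C\text{ and }(y,r+s)\in C\text{ for some }r\in\R\}.
\]
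This is the compact convex set of points above which $C$ has a chord of length at least $s$. For a vector $s\in\R^k_{>0}$ we form the sets
\begin{equation}\label{e:chain}
C_k:=C,\qquad C_{j-1}:=C_j^{[s_j]}\quad\text{for }j=k,\dots,1,
\end{equation}
and we call $C$ \emph{$s$-thick} if $C_0\neq\varnothing$. In that case $s_j\le\diam C$ for all $j$.

\begin{lemma}\label{l:thick}
Let $C\subseteq\R^k$ be $s$-thick.
\begin{enumerate}
\item[(a)] $C$ meets every translate of $\Lambda_s$.
\item[(b)] For $0\le i\le j\le k$ and $y\in C_i$, the section $\{v\in\R^{j-i}\mid(y,v)\in C_j\}$ is $(s_{i+1},\dots,s_j)$-thick. In particular, $y$ extends to a point of $C$.
\item[(c)] If $C'\subseteq\R^k$ is $s'$-thick and $\lambda,\lambda'>0$, then $\lambda C+\lambda'C'$ is $(\lambda s+\lambda's')$-thick.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:codebook}
Let $L\subseteq\R^k$ be compact, $s\in\R^k_{>0}$ and $\theta>0$. There is a finite set $\Gamma\subseteq\R^k$ with
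\[
\#\Gamma\le\frac{\mu_k(L-\theta L)}{\theta^k\langle s\rangle}
\]
such that $L\subseteq\Gamma+\theta C$ for every set $C\subseteq L$ that meets all translates of $\Lambda_s$.
\end{lemma}

These two lemmas are elementary, and we prove them in the appendix. The third one converts volume into thickness at the cost of a factor $e$ per coordinate.

\begin{lemma}\label{l:volume}
Every compact convex set $C\subseteq\R^k$ of positive measure is $s$-thick for some $s\in\R^k_{>0}$ with $\langle s\rangle\ge e^{-k}\mu_k(C)$.
\end{lemma}

\begin{proof}
By induction on $k$, it suffices to find $s_*>0$ with
\begin{equation}\label{e:onestep}
\mu_k(C)\le e\,s_*\,\mu_{k-1}(C^{[s_*]}).
\end{equation}
Let $f(s):=\mu_{k-1}(C^{[s]})$ for $s\ge0$. Fubini's theorem gives $\int_0^\infty f=\mu_k(C)$. The function $f$ is nonincreasing and has bounded support. It is left-continuous, since $C^{[s]}=\bigcap_{s'<s}C^{[s']}$ for $s>0$. Hence $sf(s)$ is upper semicontinuous and attains a positive maximum at some $s_*>0$.

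Let $f(s)>0$, $0<\lambda<1$ and $s_\lambda:=(1-\lambda)s_*+\lambda s$. Convexity of $C$ implies $(1-\lambda)C^{[s_*]}+\lambda C^{[s]}\subseteq C^{[s_\lambda]}$. By the Brunn--Minkowski inequality and the choice of $s_*$,
\[
f(s_*)^{1-\lambda}f(s)^\lambda\le f(s_\lambda)\le f(s_*)\,s_*/s_\lambda .
\]
Therefore $f(s)\le f(s_*)(1+\lambda(s/s_*-1))^{-1/\lambda}$. Letting $\lambda\to0$, we obtain $f(s)\le f(s_*)e^{1-s/s_*}$, which also holds if $f(s)=0$. Integration over $s\ge0$ yields \eqref{e:onestep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We begin with the lower bound. Let $H$ be $Q$-admissible. Each $\zeta\in\mathcal Z_{T+1}$ determines an input sequence $\nu_\zeta$ on $[0;T]$. Along a closed-loop trajectory that starts in $Q$, admissibility forces $A\xi(t)+B\nu(t)\in K$ for all $t$. Hence the sets $P(T,B\nu_\zeta)$ cover $Q\times W^T$, and $1\le\sigma(T)\,\#\mathcal Z_{T+1}$. Summing over the symbols from the last to the first, we see that
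\[
\sum_{\zeta\in\mathcal Z_{T+1}}\prod_{t=0}^T\frac1{\#Z(\zeta|_{[0;t[})}\le1 .
\]
It follows that $1/\sigma(T)\le\#\mathcal Z_{T+1}\le\max_\zeta\prod_{t=0}^T\#Z(\zeta|_{[0;t[})$. Thus $\rho(Q)\le R(H)$, and \eqref{e:drt} gives the lower bound.

For the upper bound we fix $T\ge0$ and choose $b$ such that $P:=P(T,b)$ attains at least half of the supremum in the definition of $\sigma(T)$. By Lemma~\ref{l:volume}, $P$ is $(s^0,\dots,s^T)$-thick for some $s^0\in\R^n_{>0}$ and $s^1,\dots,s^T\in\R^p_{>0}$ with
\begin{equation}\label{e:steps}
\prod_{t=0}^T\langle s^t\rangle\ge\tfrac12\,e^{-n-pT}\sigma(T)\,\mu_n(Q)\,\mu_p(W)^T .
\end{equation}
Let $P^t\subseteq\R^{n+pt}$ be the member of the sequence \eqref{e:chain} for $P$ with index $n+pt$. Lemma~\ref{l:thick}(b) gives the following facts.
\begin{enumerate}
\item[(i)] $P^0$ is an $s^0$-thick subset of $Q$.
\item[(ii)] For $t\in[1;T]$ and $\omega\in P^{t-1}$, the set $\{v\mid(\omega,v)\in P^t\}$ is an $s^t$-thick subset of $W$.
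\item[(iii)] $y_t(P^t)\subseteq K$ for $t\in[0;T]$.
\end{enumerate}
Let $\Gamma_0$ be the set provided by Lemma~\ref{l:codebook} for $(Q,s^0,\theta)$, and for $t\ge1$ let $\Gamma_t$ be the set provided for $(W,s^t,\theta)$. Note that $\Gamma_t$ does not depend on the point $\omega$ in (ii).

At time $0$ the coder writes $\xi(0)=g_0+\theta\omega_0$ with $g_0\in\Gamma_0$ and $\omega_0\in P^0$, and sends $g_0$. At time $t\in[1;T]$ it computes the last disturbance $w_t:=\xi(t)-A\xi(t-1)-B\nu(t-1)$, which it can do because $\nu(t-1)$ is a function of the symbols already sent. It writes
\[
w_t=g_t+\theta\omega_t\quad\text{with}\quad g_t\in\Gamma_t,\quad(\omega_0,\dots,\omega_t)\in P^t,
\]
and sends $g_t$. These decompositions exist by (i), (ii) and Lemmas~\ref{l:thick}(a) and \ref{l:codebook}. The controller computes $a(0):=Ag_0-\theta b(0)$ and
\begin{equation}\label{e:observer}
a(t):=A\big(a(t-1)+B\nu(t-1)+g_t\big)-\theta b(t),
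\end{equation}
and it applies $\nu(t):=\kappa(a(t))$. We claim that
\begin{equation}\label{e:error}
A\xi(t)=a(t)+\theta y_t(\omega).
\end{equation}
This is clear for $t=0$. If it holds at time $t-1$, then
\[
\xi(t)=a(t-1)+B\nu(t-1)+g_t+\theta\big(y_{t-1}(\omega)+\omega_t\big),
\]
and \eqref{e:y} and \eqref{e:observer} give the claim at time $t$. By (iii), $A\xi(t)\in a(t)+\theta K$. Hence \eqref{e:margin} shows that $\xi(t)\in Q$ implies $\xi(t+1)\in Q$ for all $t\in[0;T]$. We restart the scheme every $T+1$ steps and obtain a $Q$-admissible coder-controller $H$. By Lemma~\ref{l:codebook} and \eqref{e:steps},
\[
(T+1)R(H)\le\sum_{t=0}^T\log\#\Gamma_t\le-\log\sigma(T)+Tc_\theta+\log\frac{2e^n\mu_n(Q-\theta Q)}{\theta^n\mu_n(Q)} .
\]
In particular $\hinv(Q)$, and hence $\rho(Q)$, is finite. The last term does not depend on $T$. We divide by $T+1$ and let $T\to\infty$ to obtain the upper bound.
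\end{proof}

\subsection{Tightness of the bound}

For $p=0$ the theorem gives the equality $\hinv(Q)=\rho(Q)$. For $p\ge1$ a gap proportional to $p$ does occur.

\begin{excont}
Here $K=[-1,1]^p\times[-\varepsilon,\varepsilon]^p$ and $\theta=1$. For $t\ge1$, the condition $y_t\in K$ confines $\omega_t$ to a cube of side $2\varepsilon$, whose position is set by $b$. Thus $\rho(Q)=p\log(1/\varepsilon)$. Let $k:=\lceil1/\varepsilon\rceil$. The cube $[-1,1]^p$ is covered by $k^p$ such cubes, so $k^p$ symbols suffice at each time $t\ge1$. It also contains $k^p$ points at mutual distance greater than $2\varepsilon$ in the maximum norm. After any history, these disturbances require distinct inputs and therefore distinct symbols. Hence $\hinv(Q)=p\log\lceil1/\varepsilon\rceil$. As $\varepsilon\to1$, the difference $\hinv(Q)-\rho(Q)$ tends to $p$, while $c_1\le2.45\,p$.\qed
\end{excont}

\section{Time-Invariant and Static Coder-Controllers}\label{s:static}

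The alphabets $\Gamma_t$ above may vary strongly with $t$, and the coder stores a long history. We remove both features under the reachability condition
\begin{equation}\label{e:reach}
\E+A\E+\dots+A^{n-1}\E=\R^n,
\end{equation}
which holds in particular if $W$ has nonempty interior.

\begin{theorem}\label{t:static}
Suppose that $Q$ has margin $\theta$ and that \eqref{e:reach} holds. There are a nonempty compact convex set $D\subseteq K$, a vector $b\in\R^n$ and finite sets $\Gamma_0\subseteq\R^n$ and $\Gamma\subseteq\E$ with
\begin{equation}\label{e:static}
\log\#\Gamma\le\rho(Q)+c_\theta\le\hinv(Q)+c_\theta
\end{equation}
and the following properties.
\begin{enumerate}
\item[(a)] Let the coder send at time $0$ any $a(0)\in\Gamma_0$ with $A\xi(0)\in a(0)+\theta D$, and at time $t\ge1$ any $g_t\in\Gamma$ for which
\[
a(t):=A\big(a(t-1)+B\nu(t-1)+g_t\big)-\theta b
\]
satisfies $A\xi(t)\in a(t)+\theta D$. Let $\nu(t):=\kappa(a(t))$. If $\xi(0)\in Q$, such symbols always exist and the state stays in $Q$.
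\item[(b)] If the system is fully actuated and we take $\theta=1$, then $Q':=D+W\subseteq Q$ has an invariant cover with at most $\#\Gamma$ elements. Moreover, $\#\Gamma_0$ inputs suffice to steer every state of $Q$ into $Q'$ in one step.
\end{enumerate}
\end{theorem}

\begin{proof}
We average the construction in the proof of Theorem~\ref{t:main} over time. For $T\ge1$, take $b(\cdot)$, $s^t$ and $P^t$ from that proof and set $D_t:=y_t(P^t)$. These are nonempty compact convex subsets of $K$. By (ii) and \eqref{e:y}, for every $d\in D_{t-1}$ there is an $s^t$-thick set $C\subseteq W$ with $A(d+C)+b(t)\subseteq D_t$. In particular, $b(t)\in K-AQ$. We define
\[
D_T^-:=\frac1T\sum_{t=1}^TD_{t-1},\quad D_T^+:=\frac1T\sum_{t=1}^TD_t,\quad
\bar b_T:=\frac1T\sum_{t=1}^Tb(t),\quad\bar s_T:=\frac1T\sum_{t=1}^Ts^t .
\]
A point $d\in D_T^-$ is an average of points of $D_0,\dots,D_{T-1}$. We average the associated sets $C$ and use Lemma~\ref{l:thick}(c) and the convexity of $W$. This gives an $\bar s_T$-thick set $C\subseteq W$ with
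\begin{equation}\label{e:avg}
A(d+C)+\bar b_T\subseteq D_T^+ .
\end{equation}
The sets $D_T^\pm$ lie in $K$ and have Hausdorff distance at most $(\diam K)/T$. The vectors $\bar b_T$ and $\bar s_T$ are bounded. By the Blaschke selection theorem, along a subsequence both $D_T^-$ and $D_T^+$ converge to a nonempty compact convex set $D\subseteq K$, while $\bar b_T\to b$ and $\bar s_T\to s$.

The inequality of arithmetic and geometric means, applied in each coordinate, gives $\langle\bar s_T\rangle\ge\prod_{t=1}^T\langle s^t\rangle^{1/T}$. We combine this with \eqref{e:steps} and $\langle s^0\rangle\le(\diam Q)^n$ to get
\begin{equation}\label{e:limitsteps}
\langle s\rangle\ge e^{-p}\,2^{-\rho(Q)}\mu_p(W)>0 .
\end{equation}
In particular, all entries of $s$ are positive. We claim that for every $d\in D$ the set
\[
C(d):=\{\omega\in W\mid A(d+\omega)+b\in D\}
\]
meets every translate $v+\Lambda_s$. Along the subsequence, choose $d_T\in D_T^-$ with $d_T\to d$. By \eqref{e:avg} and Lemma~\ref{l:thick}(a), there are points $\omega^T\in W\cap(v+\Lambda_{\bar s_T})$ with $A(d_T+\omega^T)+\bar b_T\in D_T^+$. Their integer lattice coordinates are bounded, hence constant along a further subsequence. The limit lies in $C(d)\cap(v+\Lambda_s)$, which proves the claim.

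Let $\Gamma$ be the set provided by Lemma~\ref{l:codebook} for $(W,s,\theta)$. Then \eqref{e:static} follows from \eqref{e:limitsteps} and Theorem~\ref{t:main}, and
\begin{equation}\label{e:cover}
W\subseteq\Gamma+\theta C(d)\qquad\text{for all }d\in D.
\end{equation}

Next we construct $\Gamma_0$. Let $V:=\lin(D-D)$. Countably many translates of $C(d)$ cover $\E$, so $C(d)-C(d)$ spans $\E$, and hence $A\E\subseteq V$. For $d,d'\in D$, $\omega\in C(d)$ and $\omega'\in C(d')$ we have $A(d-d')+A(\omega-\omega')\in V$. Hence $AV\subseteq V$. Now \eqref{e:reach} implies $A\R^n\subseteq V$. Since $D$ has nonempty relative interior, there is a finite set $\Gamma_0$ with $AQ\subseteq\Gamma_0+\theta D$.

To show (a), suppose that $A\xi(t-1)=a(t-1)+\theta d$ with $d\in D$. By \eqref{e:cover}, the next disturbance has the form $g+\theta\omega$ with $g\in\Gamma$ and $\omega\in C(d)$. The choice $g_t=g$ gives
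\[
A\xi(t)-a(t)=\theta\big(A(d+\omega)+b\big)\in\theta D .
\]
So a suitable symbol always exists, and invariance follows from $D\subseteq K$ and \eqref{e:margin}.

To show (b), we define $C_g:=\{x\in Q'\mid A(x-g)+b\in D\}$ for $g\in\Gamma$. By \eqref{e:cover} these sets cover $Q'$. An input $u$ with $Bu=b-Ag$ satisfies $AC_g+Bu+W\subseteq Q'$. Finally, if $x\in Q$ and $Ax\in a+D$ with $a\in\Gamma_0$, an input with $Bu=-a$ steers $x$ into $Q'$.
\end{proof}

Example~\ref{ex:rotation} shows that $Q'$ cannot be replaced by $Q$ in (b). The assumption of full actuation cannot be dropped either.

\begin{example}
Consider the state $(d_1,\dots,d_k,r)\in Q:=[-2,2]^k\times[-1,1]$ and the dynamics
\[
d_1^+\in[-1,1],\qquad d_{i+1}^+=d_i,\qquad r^+=d_1+\dots+d_k+u,\qquad u\in\R .
\]
Then $p=1$, $Q$ has margin $1$, and \eqref{e:reach} holds. Let the coder round the running sum of the disturbances to the nearest integer, with ties rounded upwards, and send the increment of the rounded value, which lies in $\{-1,0,1\}$. From time $k$ on, the controller knows $d_1+\dots+d_k$ within $1$. The first $k$ steps need only finitely many additional symbols, so $\hinv(Q)\le\log3$. However, on every nonempty controlled invariant subset of $Q$ this sum takes all values in $[-k,k]$, and one input serves an interval of length $2$. An invariant cover of any such subset therefore has at least $k$ elements.\qed
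\end{example}

\section{A Data Rate Formula}\label{s:formula}

We now express the entropy through the system matrices. Let $G\in\R^{n\times p}$ have rank $p$, let $\Psi\in\R^{n\times n}$ be invertible and let $\alpha\ge1$. We assume that
\begin{equation}\label{e:ell}
\alpha^{-1}G\Ball_p\subseteq W\subseteq G\Ball_p,\qquad
\alpha^{-1}\Psi^{-1}\Ball_n\subseteq K\subseteq\Psi^{-1}\Ball_n,
\end{equation}
where each of the four inclusions is only required to hold after a suitable translation. If $W$ and $K$ are ellipsoids, we can take $\alpha=1$. By John's theorem, $\alpha\le n$ is always possible.

Under \eqref{e:reach} the pair $(A,G)$ is reachable. The pair $(\Psi A,A)$ is detectable, since $\Psi Ax=0$ implies $Ax=0$. Hence the Riccati equation
\[
\Pi=A^\top\Psi^\top\Psi A+A^\top\Pi A-A^\top\Pi GM^{-1}G^\top\Pi A,\qquad M:=I+G^\top\Pi G,
\]
has a unique positive semidefinite solution, and for $L:=-M^{-1}G^\top\Pi A$ the matrix $A+GL$ has spectral radius less than one \cite{LR}. We set $\Phi(z):=\Psi A(zI-A)^{-1}G$.

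\begin{theorem}\label{t:formula}
Suppose that \eqref{e:reach} and \eqref{e:ell} hold, and let $J:=\frac12\log\det M$. Then
\begin{equation}\label{e:J}
J=\sum_{|\lambda|>1}\log|\lambda|+\frac1{4\pi}\int_0^{2\pi}\log\det\big(I+\Phi(e^{i\varphi})^*\Phi(e^{i\varphi})\big)\,d\varphi,
\end{equation}
where the sum runs over the eigenvalues of $A$ with multiplicities, and
\[
|\rho(Q)-J|\le p\log(3\alpha).
\]
If in addition $Q$ has margin $\theta$, then $|\hinv(Q)-J|\le p\log(33\alpha/\theta)$.
\end{theorem}

In the proof we use the Gaussian correlation inequality \cite{Royen}: under a centered Gaussian law, the probability of a finite intersection of closed convex sets that are symmetric about the origin is at least the product of their probabilities.

\begin{proof}
The Riccati equation gives, for real or complex $x$ and $v$,
\begin{equation}\label{e:squares}
|v-Lx|_M^2=|\Psi Ax|^2+|v|^2+|Ax+Gv|_\Pi^2-|x|_\Pi^2 .
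\end{equation}
Let $|z|=1$ with $z$ not an eigenvalue of $A$. For $x=(zI-A)^{-1}Gv$ we have $Ax+Gv=zx$, so the last two terms cancel. Taking determinants of the resulting Hermitian forms in $v$, we obtain
\[
\det\big(I+\Phi(z)^*\Phi(z)\big)=\det M\,\frac{|\det(zI-A-GL)|^2}{|\det(zI-A)|^2}.
\]
Jensen's formula now yields \eqref{e:J}.

We use the columns of $G$ as coordinates on $\E$, which does not change $\sigma(T)$. With $\beta:=\mu_p(\Ball_p)$ we then have $\alpha^{-p}\beta\le\mu_p(W)\le\beta$. For $r>0$, let $P_r(T)$ be the set of all $(x_0,v_0,\dots,v_{T-1})$ such that the solution of $x_{t+1}=Ax_t+Gv_t$ satisfies
\[
|x_0|\le r,\qquad|v_t|\le1\ \text{ for }t\in[0;T[\,,\qquad|\Psi Ax_t|\le1\ \text{ for }t\in[0;T].
\]
Let $r_1:=\diam Q$, and let $r_0$ be the radius of a ball contained in $Q$. For each nonempty $P=P(T,b)$, the outer inclusions in \eqref{e:ell} give $\frac12(P-P)\subseteq P_{r_1}(T)$, and $\mu(P)\le\mu(\frac12(P-P))$ by the Brunn--Minkowski inequality. Conversely, let $\bar\omega$ consist of the center of that ball and $T$ copies of the center of the inner ellipsoid of $W$. Choose $b$ so that each $y_t(\bar\omega)$ is the center of the inner ellipsoid of $K$. Then $P(T,b)\supseteq\bar\omega+\alpha^{-1}P_{r_0}(T)$. Together,
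\begin{equation}\label{e:sandwich}
\frac{\mu(P_{r_0}(T))}{\alpha^{n+pT}\beta^T}\le\mu_n(Q)\,\sigma(T)\le\frac{\alpha^{pT}\mu(P_{r_1}(T))}{\beta^T}.
\end{equation}

We substitute $z_t:=M^{1/2}(v_t-Lx_t)$. The linear map $(x_0,v)\mapsto(x_0,z)$ is block triangular with determinant $2^{JT}$. Below, $k_1,k_2,\dots$ denote positive constants independent of $T\ge1$.

On $P_{r_1}(T)$ the state $x_T$ lies in $\Psi^{-1}\Ball_n+G\Ball_p$. Summing \eqref{e:squares}, we get $\sum_{t<T}|z_t|^2\le2T+k_1$. A ball of radius $r$ in $\R^N$ has measure at most $(2\pi er^2/N)^{N/2}$, and therefore
\begin{equation}\label{e:volup}
\mu(P_{r_1}(T))\le k_2\,2^{-JT}(4\pi e/p)^{pT/2}.
\end{equation}

For the opposite estimate, let $z_0,z_1,\dots$ be independent centered Gaussian vectors with covariance $I/(2p)$. Let $x_0$ be independent of them and have the stationary law of $x_{t+1}=(A+GL)x_t+GM^{-1/2}z_t$. This law is centered Gaussian, and it is nondegenerate by reachability. By stationarity and \eqref{e:squares}, the expectation of $|\Psi Ax_t|^2+|v_t|^2$ equals $1/2$. By Markov's inequality, each event $|\Psi Ax_t|^2+|v_t|^2\le1$ has probability at least $1/2$. We apply the Gaussian correlation inequality to these events for $t\in[0;T]$ and to the event $|x_0|\le r_0$. It shows that $P_{r_0}(T)$ has probability at least $k_32^{-T}$. The density of $(x_0,v_0,\dots,v_{T-1})$ is at most $k_42^{JT}(p/\pi)^{pT/2}$. Hence
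\begin{equation}\label{e:vollow}
\mu(P_{r_0}(T))\ge k_5\,2^{-(J+1)T}(\pi/p)^{pT/2}.
\end{equation}

Let $q:=(2\pi e/p)^{p/2}/\beta$. From \eqref{e:sandwich}--\eqref{e:vollow} we obtain
\[
-\tfrac p2-\log q-p\log\alpha\le\rho(Q)-J\le1+\tfrac p2\log(2e)-\log q+p\log\alpha .
\]
Stirling's formula gives $\sqrt{\pi p}\le q\le\sqrt{\pi p}\,e^{1/(6p)}$. As \eqref{e:reach} forces $p\ge1$, it follows that $0.82\le\log q\le1.07\,p$. Thus $|\rho(Q)-J|\le1.57\,p+p\log\alpha\le p\log(3\alpha)$. The last assertion follows from Theorem~\ref{t:main}, \eqref{e:c} and $12e<33$.
\end{proof}

\section{Undecidability of the Exact Value}\label{s:undec}

For rational matrices, both the classical eigenvalue sum and $J$ are logarithms of computable algebraic numbers, so they can be compared exactly with any rational rate. The next theorem excludes an exact formula with this property for the class of systems in Theorem~\ref{t:main}. It makes no claim about numerical approximation.

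We fix the system with state $(d,r,z,z')\in\R^2\times\R^2\times\R^4\times\R^4$, input $(u,v)\in\R^2\times\R^4$ and dynamics
\begin{equation}\label{e:fixed}
d^+\in[-1,1]^2,\qquad r^+=d+u,\qquad z^+=z',\qquad (z')^+=v .
\end{equation}
It has the form \eqref{e:sys} with $n=12$, $p=2$ and $A^2=0$.

\begin{theorem}\label{t:undec}
For the system \eqref{e:fixed}, no algorithm decides whether a given rational polytope $Q$ satisfies $\hinv(Q)\le1$. This remains true if $\inte K\ne\varnothing$ and $Q$ has margin $1/2$.
\end{theorem}

We use the undecidability of mortality for piecewise affine maps \cite{Kari}. Given closed squares $X_1,\dots,X_k\subseteq\R^2$ with rational corners and rational affine maps $f_1,\dots,f_k$ of $\R^2$, it is undecidable whether there is an \emph{infinite orbit}, i.e., sequences $(x_t)_{t\ge0}$ and $(j_t)_{t\ge0}$ with $x_t\in X_{j_t}$ and $x_{t+1}=f_{j_t}(x_t)$. After rescaling we may assume that $X_j\subseteq[0,1]^2$. A related result on the topological entropy of piecewise affine maps appears in \cite{Koiran}. In our case the dynamics is linear and the constraints are convex, and the case distinction arises only from the integrality of the number of symbols. The use of a parabola to keep the pieces apart under a convex hull follows an idea in \cite{Monniaux}.

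\begin{proof}
We write points of $\R^4$ as $(c,q,x)$ with $x\in\R^2$. Let $Y_1\subseteq[0,1]^8$ consist of all pairs in $[0,1]^8$ of the form
\[
\big((c,q,x),\,(c+1/k,\;q+2c/k+1/k^2,\;x)\big).
\]
Let $Y_2$ be the intersection of $[0,1]^8$ with the convex hull of the pairs
\[
\big((j/k,\;j^2/k^2,\;x),\,(0,0,f_j(x))\big),\qquad j\in[1;k],\ x\in X_j .
\]
These are rational polytopes. They are disjoint, since the first coordinate of the second point is positive in $Y_1$ and zero in $Y_2$. A \emph{chain} is a sequence in $[0,1]^4$ whose consecutive pairs lie in $Y_1\cup Y_2$.

An infinite chain exists if and only if an infinite orbit exists. Indeed, an orbit step with index $j$ is reproduced from $(0,0,x)$ by $j$ steps in $Y_1$ and one step in $Y_2$. Conversely, a chain has at most $k$ consecutive steps in $Y_1$, so an infinite chain has infinitely many steps in $Y_2$. After the first of them, $q=c^2$ holds forever. By strict convexity of the parabola, each later step in $Y_2$ involves a single index $j$ and maps some $x\in X_j$ to $f_j(x)$. This yields an infinite orbit.

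From inequality descriptions of $Y_1$ and $Y_2$ we compute functions $\ell_1,\ell_2:[0,1]^8\to[0,1/2]$, each a maximum of finitely many rational affine functions, such that $\ell_i$ vanishes exactly on $Y_i$. We define the rational polytope
\[
Q:=\{(d,r,z,z')\mid d\in[-2,2]^2,\ z,z'\in[0,1]^4,\ |r_i|+\ell_i(z,z')\le1\text{ for }i=1,2\}.
\]
The set $K$ is obtained by replacing $[-2,2]^2$ with $[-1,1]^2$. The last constraint always admits $|r_i|\le1/2$ and never admits $|r_i|>1$. Hence $K$ has nonempty interior and $Q$ has margin $1/2$: in \eqref{e:margin}, let $-u$ be the $r$-component of $a$ and let $v=0$. At a time $t\ge1$, the constraint on the next value of $r$ reads
\begin{equation}\label{e:constraint}
|d_i(t)+u_i(t)|+\ell_i\big(v(t-1),v(t)\big)\le1,\qquad i=1,2 .
\end{equation}

Suppose that an infinite chain exists, and let the controller use it as the input $v$. At time $0$ finitely many symbols suffice. At each time $t\ge1$ there is an index $i$ with $\ell_i(v(t-1),v(t))=0$, and the controller sets $u_i(t)=0$. For the other index $j$, the coder reports whether $d_j(t)\ge0$, and the controller sets $u_j(t)=-1/2$ if so and $u_j(t)=1/2$ otherwise. Then \eqref{e:constraint} holds, so $\hinv(Q)\le1$.

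Suppose that no infinite chain exists. By compactness there is $N$ such that no chain has $N$ steps. Let $H$ be $Q$-admissible, and consider a closed-loop trajectory in $Q$ with $d(t)=(1,1)$ for all $t\ge1$. Let $\zeta$ be its symbol sequence. Fix $t\ge1$. By changing only the last disturbance, we can replace $d(t)$ with any of the four corners of $[-1,1]^2$, without changing $\zeta|_{[0;t[}$ or $v(t-1)$. If two corners that differ in coordinate $i$ produce the same symbol, then \eqref{e:constraint} forces $(v(t-1),v)\in Y_i$ for the input $v$ assigned to that symbol. Since $Y_1\cap Y_2=\varnothing$, opposite corners produce different symbols, and no symbol is produced by three corners. Hence $\#Z(\zeta|_{[0;t[})\ge2$. In case of equality every corner shares its symbol with another one, so that $(v(t-1),v(t))\in Y_1\cup Y_2$. Equality therefore cannot hold at $N$ consecutive times, and
\[
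R(H)\ge1+\tfrac1N\log\tfrac32 .
\]
As $N$ does not depend on $H$, we obtain $\hinv(Q)>1$ from \eqref{e:drt}.

Thus $\hinv(Q)\le1$ holds if and only if an infinite orbit exists.
\end{proof}

\appendix
\section{}

\begin{proof}[Proof of Lemma~\ref{l:thick}]
(a) Let $v\in\R^k$. We start from the point of $C_0$ and append one coordinate at a time. Above each $y\in C_{j-1}$, the set $C_j$ contains a closed interval of length $s_j$. This interval meets $v_j+s_j\Z$. After $k$ steps we reach a point of $C\cap(v+\Lambda_s)$.

(b) Denote the section by $C_j(y)$. The definitions give $C_j(y)^{[s_j]}=C_{j-1}(y)$ for $j>i$. Hence the sequence \eqref{e:chain} for $C_j(y)$ ends in $C_i(y)$, which is nonempty because $y\in C_i$.

(c) Adding the endpoints of two chords, we see that
\[
\lambda C^{[r]}+\lambda'(C')^{[r']}\subseteq(\lambda C+\lambda'C')^{[\lambda r+\lambda'r']}
\]
for all compact convex sets $C,C'$ and all $r,r'\ge0$. The operation $C\mapsto C^{[r]}$ preserves inclusions. By descending induction on $j$, the member with index $j$ of the sequence \eqref{e:chain} for $\lambda C+\lambda'C'$ and $\lambda s+\lambda's'$ contains $\lambda C_j+\lambda'C'_j$. For $j=0$ this set is nonempty.
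\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:codebook}]
For $v\in\R^k$ let $\Gamma_v:=(v+\theta\Lambda_s)\cap(L-\theta L)$. The mean of $\#\Gamma_v$ over a fundamental box of $\theta\Lambda_s$ equals $\mu_k(L-\theta L)/(\theta^k\langle s\rangle)$. We choose $v$ such that $\#\Gamma_v$ does not exceed this mean and set $\Gamma:=\Gamma_v$. Let $x\in L$, and let $C\subseteq L$ meet all translates of $\Lambda_s$. Then $C$ contains a point $\omega$ of $(x-v)/\theta+\Lambda_s$. The point $x-\theta\omega$ lies in $v+\theta\Lambda_s$ and in $L-\theta L$, hence in $\Gamma$.
\end{proof}

\end{document}
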